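# The Value of Sample-Specific Class Probabilities for Image-Text Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-specific debiasing gives a contrastive learner an estimate of the probability of each example's latent class. We determine how much any learner can gain from such estimates. We assume that text and image are independent given the class, and we measure top-1 retrieval error in a gallery with one random item per class. The learner selects one of finitely many similarity functions, using a number of unlabeled examples that does not depend on the input domain. Suppose that every class has probability at least $r$ and that the estimates are accurate to a factor $\kappa\le 1/r$. The optimal factor by which the selected error can exceed the best error is $\Theta(\kappa)$ with one positive per example. It is $\Theta(\min\{\kappa,r^{-1/2}\})$ with any number $M\ge2$ of positives. These upper bounds use polynomially many examples and exhaustive search. When the estimates are computed from the query, a simple loss that thins the negatives attains the factor $e(\kappa+1)$. In contrast, the minimizer of the debiased objective of Wang et al. (2023) can lose a factor $\Omega(1/r)$ even with exact class probabilities.

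## 1 Introduction

In this paper, we prove matching upper and lower bounds on the value of sample-specific class probabilities. Specifically, we ask how closely a learner without labels can approach the retrieval error of its best candidate model. We answer up to universal constants, for every accuracy of the estimates, every level of class imbalance, and every number of positives.

Negatives drawn from the training set sometimes share the class of the reference example. Chuang et al. (2020) subtract the expected contribution of these false negatives, using one class probability for all examples. Wang et al. (2023) point out that clinical classes are far from uniform, and they replace the constant by an estimate $\eta(x)$ from a language model. They bound the distance between their objective and an ideal objective with true negatives. They leave guarantees for retrieval open, and they note that the accuracy of $\eta$ is hard to verify.

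This raises three questions. Does a learner need $\eta$ at all? Can extra positives replace it? Is subtraction the best way to use it?

We study these questions for retrieval from a gallery with one random item per class, with text and image independent given the class. The table lists approximation factors for selection among finitely many candidates when all classes have probability at least $r$. The first three rows are optimal over all learners whose sample size does not depend on the input domain.

| Class probabilities | One positive | Any $M\ge2$ positives |
|---|---|---|
| None | $\Theta(1/r)$ | $\Theta(r^{-1/2})$ |
| Accurate to a factor $\kappa\le1/r$ | $\Theta(\kappa)$ | $\Theta(\min\{\kappa,r^{-1/2}\})$ |
| Exact | $\Theta(1)$ | $\Theta(1)$ |
| Exact, used in the debiased objective | $\Omega(1/r)$ | $\Omega(1/r)$ |

Thus sample-specific information is necessary for a constant factor. Without it, a second positive reduces the factor to its square root, and further positives do not change its order. The debiased objective with exact probabilities is, in the worst case, no better in order than the best learner with no estimates.

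Most earlier theory concerns particular losses. Saunshi et al. (2019) introduced the latent class framework and showed that the contrastive minimizer need not compete with the best encoder. Ash et al. (2022), Awasthi et al. (2022), and Bao et al. (2022) refined the relation between contrastive and supervised losses. Li et al. (2026) proved consistency for an AUC-type retrieval criterion over all measurable scores, and Whiteley (2026) related InfoNCE to similarity search among i.i.d. items. Vandermeulen and Scott (2019) determined how many samples per group identify a mixture with distinct components. Our classes need not be identifiable, and our lower bounds are not tied to a loss. We know of no earlier bound of this kind in terms of the accuracy of class probabilities.

We also borrow several ideas. Subsampling or reweighting by frequency appears in Mikolov et al. (2013), in Yi et al. (2019), and, with labels, in Zhu et al. (2022). The symmetry that makes false negatives harmless in our loss also makes AUC robust to contamination (Menon et al., 2015). Our general learner combines minimum distance estimation (Yatracos, 1985) with sample compression (Littlestone and Warmuth, 1986). Our retrieval examples use hubs, which are items that rank highly for many queries (Radovanović et al., 2010).

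### Generalizable Insights about Machine Learning in the Context of Healthcare

In the model we study, (i) knowledge of prevalence cannot be replaced by more images per report, (ii) estimates of prevalence should be judged by relative error, and (iii) the prevalence of a negative's class matters, even though the debiased objective uses only that of the reference example.

## 2 Methods

We define the problem, recall the debiased objective, and state the main theorem. We then describe two learners.

### 2.1 Notation and Problem Setup

Let $\mathcal X$ be a space of queries and $\mathcal Y$ a space of items. Either may be the text. A *model* consists of a distribution $\rho$ on a finite class set $\mathcal C$, query distributions $\mathcal Q_c$, and item distributions $\mathcal D_c$. We assume $\rho(c)\ge r$ for all $c$, where $0<r\le1/2$.

A training example is generated by drawing $c\sim\rho$ and then, independently, a query $x\sim\mathcal Q_c$ and $M$ positives from $\mathcal D_c$. The class is hidden. The learner also sees an estimate $\eta$, which is a function of the query and the first positive. We call $\eta$ *$\kappa$-accurate* if, almost surely,
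$$\rho(c)/\kappa\le\eta\le\rho(c).$$
An estimate within a factor $t$ on either side becomes $t^2$-accurate after division by $t$. Replacing $\eta$ by $\max\{\eta,r\}$, we may assume $\eta\ge r$ and $\kappa\le1/r$. The constant $\eta=r$ is always $(1/r)$-accurate, so $\kappa=1/r$ is the case with no estimates.

**Retrieval error.** Draw a gallery with one item $u_{c'}\sim\mathcal D_{c'}$ for every class $c'$. Independently draw $c\sim\rho$ and $x\sim\mathcal Q_c$. For a similarity function $s$, let $\mathrm{Err}(s)$ be the probability that $s(x,\cdot)$ does not rank $u_c$ first. With image queries, this is zero-shot classification with one random prompt per class.

Ties are broken by an independent uniform mark on each item, which we treat as part of the item. Let $G_{s,x,y}$ be the set of items ranked at least as high as $y$. Define the measures $\nu=\sum_c\mathcal D_c$ and $\nu_{-c}=\nu-\mathcal D_c$. With $y\sim\mathcal D_c$,
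$$\mathrm{Err}(s)=\mathbb E\Big[1-\prod_{c'\ne c}\big(1-\mathcal D_{c'}(G_{s,x,y})\big)\Big].$$
Setting $Z=\nu_{-c}(G_{s,x,y})$, we obtain
$$\mathbb E[1-e^{-Z}]\le \mathrm{Err}(s)\le\mathbb E\min\{1,Z\}\le2\,\mathrm{Err}(s).\tag{1}$$
The last inequality uses $\min\{1,z\}\le2(1-e^{-z})$.

**Approximation factor.** A learner knows $r$, $\kappa$, and a finite set $\mathcal F$ of similarity functions. It sees $n$ independent examples and returns $\hat s\in\mathcal F$, possibly at random. Let $\mathrm{OPT}=\min_{s\in\mathcal F}\mathrm{Err}(s)$. A factor $R$ is *achievable* if, for every $\zeta>0$, some learner guarantees
$$\mathbb E\,\mathrm{Err}(\hat s)\le R\cdot\mathrm{OPT}+\zeta$$
for all spaces, candidate sets, models, and $\kappa$-accurate estimates. Here $n$ may be any function of $M,\kappa,r,\zeta$, and $|\mathcal F|$. We write $R_M(\kappa,r)$ for the infimum of the achievable factors.

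### 2.2 Debiased Contrastive Learning

Let $s$ be a dot product of embeddings of norm $\gamma$. Take a pair $(x,y)$, positives $v_1,\dots,v_M$, and negatives $u_1,\dots,u_N$ from the item marginal $\mathcal D$. Wang et al. (2023) minimize
$$\mathcal L(s)=\mathbb E\log\big(1+Ng\,e^{-s(x,y)}\big),$$
where
$$g=\max\Big\{\frac{\frac1N\sum_j e^{s(x,u_j)}-\frac{\eta(x)}M\sum_m e^{s(x,v_m)}}{1-\eta(x)},\ e^{-\gamma^2}\Big\}.$$
Their ideal objective $\overline{\mathcal L}$ replaces $g$ by the mean of $e^{s(x,u)}$ over $u\sim\mathcal D$, conditioned on $u$ having a different class. Their Proposition 1 bounds $|\mathcal L-\overline{\mathcal L}|$ by terms of order $N^{-1/2}$ and $M^{-1/2}$, plus a multiple of
$$\mathbb E\Big|\frac1{1-\eta(x)}-\frac1{1-\rho(c)}\Big|.\tag{2}$$

### 2.3 Optimal Approximation Factor

**Theorem 1.** *For $0<r\le1/2$ and $1\le\kappa\le1/r$,*
$$R_1(\kappa,r)=\Theta(\kappa),\qquad R_M(\kappa,r)=\Theta\big(\min\{\kappa,r^{-1/2}\}\big)\quad\text{for every }M\ge2,$$
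*with universal constants. The lower bounds hold for two dot-product candidates and classes with disjoint supports, even if the learner knows the marginal distributions of queries and of items.*

In particular, a perfect model of the text marginal does not by itself remove the lower bounds. We prove the lower bounds in Sections 3.1 and 3.2. The upper bounds follow from Proposition 3.

### 2.4 Sample-specific Thinning of Negatives

Suppose that $\eta$ depends only on the query, as it does in Wang et al. (2023). Each negative item then arrives with an estimate from its own paired query.

Given a pair $(x,y)$, draw a Poisson number of further pairs $(x_j,u_j)$, with mean $1/(\kappa r)$. Keep each $u_j$ independently with probability $r/\eta(x_j)$. Define
$$\mathcal L_{\rm thin}(s)=\mathbb P\big(s(x,\cdot)\text{ ranks some kept item above }y\big).$$

**Proposition 2.** *If $\eta$ is a $\kappa$-accurate function of the query, there is a number $b$, independent of $s$, such that*
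$$\frac{\mathrm{Err}(s)}{e(\kappa+1)}\le\mathcal L_{\rm thin}(s)-b\le\mathrm{Err}(s)\quad\text{for all }s.$$
*If $\hat s\in\mathcal F$ minimizes the empirical loss on $T$ independent draws, then with probability at least $1-\delta$,*
$$\mathrm{Err}(\hat s)\le e(\kappa+1)\Big(\mathrm{OPT}+\sqrt{2\log(2|\mathcal F|/\delta)/T}\Big).$$

We give the proof in Appendix A.1.

Thinning leaves between $1/\kappa$ and one item per class on average. False negatives remain, but they only add a constant and change the rest of the loss by a factor of at most $e$.

There is also a differentiable form. Adding independent standard Gumbel noise to the score of each item turns $\mathcal L_{\rm thin}$ into
$$\mathbb E\Big[1-\frac{e^{s(x,y)}}{e^{s(x,y)}+\sum_{j\text{ kept}}e^{s(x,u_j)}}\Big].$$
Proposition 2 then holds with $\mathrm{Err}$ replaced by the error of sampling a gallery item from the softmax of its scores.

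### 2.5 Learning with a Second Positive

Our general learner searches over assignments of labels to the sample. It keeps those that agree with $\eta$ and with a family of observed moments. It then returns the candidate with the smallest error under any remaining assignment.

**Proposition 3.** *There is a universal constant $C_0$ with the following property. Let $0<\zeta\le1$, $\varepsilon=\mathrm{OPT}+\zeta$, and*
$$n\ge C_0\,r^{-8}\zeta^{-4}\log\frac{2|\mathcal F|}{r\zeta}.$$
*With probability at least $1-\zeta$, this learner satisfies $\mathrm{Err}(\hat s)=O(\kappa\varepsilon)$. If $M\ge2$, it also satisfies $\mathrm{Err}(\hat s)=O(\varepsilon+\varepsilon^2/r)$.*

Appendix A.2 defines the learner and gives the proof.

Errors are at most one, and $\min\{1,\varepsilon^2/r\}\le\varepsilon/\sqrt r$. Taking $\zeta$ small therefore gives the upper bounds in Theorem 1.

The term $\varepsilon^2/r$ has a simple interpretation. If some candidate has error $\varepsilon$, only about $\varepsilon/r$ classes can be hidden among others. Second moments, which two positives reveal, limit the damage to about $\varepsilon$ per hidden class.

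## 3 Examples

Each example has finitely many *types* of queries and items. Classes form groups, and every class in group $j$ has query type $a_j$. After positive rescaling, any scores on finitely many types are dot products on a sphere. To see this, map the query types to orthogonal vectors, give each item its scores as coordinates, and pad its norm with one more coordinate.

We repeatedly use Le Cam's two-point argument. Suppose that two models give the same law to a training example, including $\eta$. Suppose also that in model $k\in\{1,2\}$, candidate $k$ has error at most $\varepsilon$ and the other candidate has error at least $\Delta$. In one of the models, the learner chooses wrongly with probability at least $1/2$. Hence every achievable factor satisfies
$$R\ge\Delta/(2\varepsilon).\tag{3}$$

Classes may share types. Lemma A.3 makes their supports disjoint without changing the resulting factors. We always have $R\ge1$, as two equally likely classes with constant scores show. This covers the small parameter values excluded below.

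In Sections 3.1 and 3.2, the item types are ordinary items $o_j$ and hubs $w_1,w_2$. For $k=1,2$, define
$$s_k(a_j,u)=\begin{cases}3&u=w_k,\\2&u=o_j,\\1&u=w_j,\ j\ne k,\\0&\text{otherwise.}\end{cases}$$
We describe model 1. Model 2 exchanges the indices 1 and 2.

### 3.1 One Positive

**Data.** Let $\kappa\ge4$ and $q=1/\lfloor\kappa\rfloor$, so $q\ge r$. Group 1 is a single class of probability $1/2$. It emits $w_1$ with probability $2q$ and $o_1$ otherwise. Group 2 has a class of probability $1/2-q$ that emits $o_2$ and a class of probability $q$ that emits $w_2$. The constant $\eta=q$ is $\kappa$-accurate.

In both models, $(a_j,w_j)$ has probability $q$ and $(a_j,o_j)$ has probability $1/2-q$. The laws of pairs therefore agree.

**Results.** Candidate $s_1$ can fail only on queries from group 2. For the larger class in that group, it fails only if the gallery contains $w_1$. Thus $\mathrm{Err}(s_1)\le\frac12\cdot2q+q=2q$. The gallery always contains $w_2$, so $\mathrm{Err}(s_2)=1-q\ge3/4$. Equation (3) gives
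$$R_1(\kappa,r)\ge3\lfloor\kappa\rfloor/16.$$

### 3.2 Any Number of Positives

**Data.** Let $m=\lfloor\min\{\kappa,r^{-1/2}\}\rfloor\ge4$, and take a rational $q\in[r,m^{-2}]$. Group 1 is a single class of probability $mq$. Group 2 has $m$ classes of probability $q$ each. Every class in group $j\in\{1,2\}$ emits $w_j$ with probability $1/m$ and $o_j$ otherwise. Group 0 is a single class of probability $1-2mq\ge1/2$ that emits $o_0$.

Let $\eta$ be exact on group 0 and equal to $q$ elsewhere. This estimate is $m$-accurate. The two models give the same law to a training example for every $M$.

**Results.** Candidate $s_1$ fails only if the gallery contains $w_1$ or the query comes from group 2. Thus $\mathrm{Err}(s_1)\le1/m+mq\le2/m$. Candidate $s_2$ fails on group 0 whenever one of the $m$ classes in group 2 emits $w_2$. Hence
$$\mathrm{Err}(s_2)\ge\tfrac12\big(1-(1-1/m)^m\big)>0.3.$$
Equation (3) gives $R_M(\kappa,r)\ge3m/40$. This completes the lower bounds in Theorem 1.

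In this example the misspecification term (2) is at most $2(mq)^2$. For fixed $m$, it tends to zero as $q$ and $r$ tend to zero, while the factor remains at least $3m/40$. So no fixed positive tolerance on (2) ensures a bounded factor over all class distributions.

### 3.3 Debiased Objective with Exact Class Probabilities

**Proposition 4.** *For $r\le1/6$ and any $\gamma>0$, there are three classes and two dot-product candidates with $\mathrm{Err}(s_1)\le3r$ and $\mathrm{Err}(s_2)=1/2$ such that*
$$\mathcal L(s_2)<\mathcal L(s_1),\qquad\overline{\mathcal L}(s_2)<\overline{\mathcal L}(s_1)$$
*for all $N,M\ge1$ and every function $\eta$ with values in $[0,1)$.*

*Proof.* Let classes $0,1,2$ have probabilities $1/2$, $1/2-r$, and $r$. Class 0 emits $o_0$ and class 2 emits $w_2$. Class 1 emits $w_1$ with probability $p=2r/(1/2-r)$ and $o_1$ otherwise.

Fix $\theta>0$ small enough to embed the following scores at radius $\gamma$. On queries $a_1$ and $a_2$, both candidates give $\theta$ to items of the query's class and $0$ to other items. On $a_0$, candidate $s_k$ gives $2\theta$ to $w_k$, $\theta$ to $o_0$, and $0$ to other items. Then $\mathrm{Err}(s_1)=p/2\le3r$ and $\mathrm{Err}(s_2)=1/2$.

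The losses differ only on $a_0$, where all positives score $\theta$. A draw from $\mathcal D$ scores $\theta$ with probability $1/2$ under both candidates. It scores $2\theta$ with probability $2r$ under $s_1$ and with probability $r$ under $s_2$. This proves the claim for $\overline{\mathcal L}$.

For $\mathcal L$, couple the negative scores so that each is at least as large under $s_1$. The loss is nondecreasing in these scores. With positive probability, they all equal $2\theta$ under $s_1$ and $0$ under $s_2$. On that event, $g>1$ under $s_1$ and $g\le1$ under $s_2$, so the inequality is strict. ∎

The debiased minimizer thus loses a factor of at least $1/(6r)$. Thinning with exact $\eta$ loses at most $2e$.

### 3.4 Unrestricted Output

Class probabilities remain necessary if the learner can leave $\mathcal F$.

**Proposition 5.** *For every $M$, a learner that may return any similarity function has factor $\Omega(\min\{\kappa^{1/2},r^{-1/4}\})$.*

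*Proof.* Let $J=\lfloor\min\{\kappa^{1/2},r^{-1/4}\}\rfloor$. If $J=1$, two equally likely classes with identical distributions force error $1/2$ for every score. So assume $J\ge2$.

Each group $j\in\{1,\dots,J\}$ has probability $J^{-2}$. Its classes emit $w_j$ with probability $J^{-2}$ and $o_j$ otherwise. Group 0 is one class of probability $1-1/J$ that emits a uniform element of $\{w_1,\dots,w_J\}$. In model $k$, group $k$ has $J^2$ equally likely classes and every other group has one class. Let $\eta$ be exact on $a_0$ and equal to $J^{-4}$ on other queries. It is $J^2$-accurate, and all $J$ models give the same training law.

On $a_0$, let candidate $s_k$ rank the $w_j$ with $j\ne k$ above all other items. In model $k$, an error requires one of three events: the query is outside group 0, the correct item is $w_k$, or some group $j\notin\{0,k\}$ emits $w_j$. Each contributes at most $1/J$, so $\mathrm{OPT}\le3/J$.

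Now draw $k$ uniformly, so that it is independent of the learner's output. With probability at least $\frac12(1-1/e)$, the query is from group 0 and some class in group $k$ emits $w_k$. The first such item and the correct item are independent and identically distributed. The former ranks higher with probability $1/2$. The average error therefore exceeds $0.15$, and the factor is at least $J/20$. ∎

### 3.5 Linear Classification

The lower bound of Section 3.2 also has a version for the supervised loss $\mathcal L_{\rm sup}$ of Wang et al. (2023). There, $\mathcal Q_c=\mathcal D_c$. A task is a set of $K$ distinct classes, drawn with probability proportional to $\prod\rho(c)$. Within the task, classes are weighted in proportion to $\rho$. The loss $\mathcal L_{\rm sup}(f)$ averages over tasks the infimal softmax loss of a linear classifier on the encoder $f$.

**Proposition 6.** *Let $K=\lfloor\min\{\kappa,r^{-1/2}\}\rfloor\ge4$. For every $M$, selection between two encoders has approximation factor $\Omega(K)$ for the $K$-way loss $\mathcal L_{\rm sup}$.*

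*Proof.* Each class is supported on a single type. Types $1,1',2,2'$ have probability $1/K$ each. Another $K(K-4)$ types are each a class of probability $K^{-2}$. In model $k$, types $k$ and $k'$ are each split into $K$ classes of probability $K^{-2}$. The other two large types are single classes, which we call heavy. There are $H=K(K-2)$ light classes in total. The constant $\eta=K^{-2}$ is $K$-accurate, and the two training laws agree.

Encoder $f_k$ maps types $k$ and $k'$ to one vector, and otherwise maps distinct types to orthogonal vectors of norm $\gamma$. Consider model 1.

Tasks with zero, one, and two heavy classes have total weights proportional to
$$\binom HK,\qquad2K\binom H{K-1},\qquad K^2\binom H{K-2}.$$
Since $\binom HK\le K\binom H{K-1}\le K^2\binom H{K-2}$, both heavy classes appear with probability at least $1/4$. They then carry at least $2/3$ of the task's weight. Encoder $f_2$ merges them, so $\mathcal L_{\rm sup}(f_2)\ge(\log2)/6$.

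If a task contains $I$ of the $2K$ classes merged by $f_1$, its infimal loss is at most $I\log I/K\le I(I-1)/K$. Given their number, the light classes in a task form a uniform subset. Hence $\mathbb E[I(I-1)]\le(2K)^2(K/H)^2\le16$, and $\mathcal L_{\rm sup}(f_1)\le16/K$. Apply (3). ∎

The first lemma of Appendix A.2 in Wang et al. (2023) states that $\mathcal L_{\rm sup}\le\overline{\mathcal L}$ for every encoder once $N\ge(1-\rho_{\min})/\rho_{\min}$. This example shows that the statement needs a restriction. With $N=K^2$ and $\gamma^2=3\log K$,
$$\overline{\mathcal L}(f_2)\le\tfrac4K\log(1+N)+Ne^{-\gamma^2}\longrightarrow0,$$
whereas $\mathcal L_{\rm sup}(f_2)\ge(\log2)/6$. The example uses a large radius, so it does not contradict their theorem for encoders in the unit ball.

## 4 Discussion

The difficulty in our retrieval examples is that training weights a class by its probability, while the gallery contains every class once. A rare class can supply the wrong answer to most queries and still contribute little to the training loss. Removing false negatives does not address this, because the ideal objective keeps the same weights. This is why Proposition 4 is compatible with the approximation bound of Wang et al. (2023).

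Theorem 1 nevertheless supports their central idea. Estimates of class probability carry information that additional positives cannot supply. Proposition 2 turns that information into a guarantee for arbitrary similarity functions. For their estimate $\eta_{\rm LM}=a\,p_{\rm LM}^k$, the relevant quantity is the range of the residual $\log\rho(c)-k\log p_{\rm LM}(x)$. If this residual lies in a known interval of length $W$, the estimate can be scaled to be $e^W$-accurate.

### Limitations

Our bounds are worst-case, and we report no experiments. We assume conditional independence given a single class, which real reports and images can violate. We also require accuracy on every example, with $\kappa$ known.

The matching bounds concern selection from a finite set and a gallery with one item per class. For unrestricted output and for linear classification, we prove only lower bounds. The learner in Proposition 3 takes exponential time, and we have not optimized its sample size. We do not know whether a simple loss attains the factor $O(r^{-1/2})$ with two positives.

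## 5 Conclusion

We determined, up to constants, the optimal factor for selecting a retrieval model without labels in the latent class model. With one positive, it is proportional to the multiplicative uncertainty of the class probabilities. A second positive caps it at order $r^{-1/2}$, and more positives do not improve that order. When the estimates come from the query, thinning the negatives attains the optimal one-positive order, which the debiased objective can miss by a factor $\Omega(1/r)$.

## References

- J. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.
- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.
- C.-Y. Chuang, J. Robinson, Y.-C. Lin, A. Torralba, S. Jegelka. Debiased contrastive learning. NeurIPS, 2020.
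- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.
- T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NeurIPS, 2013.
- M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. JMLR, 2010.
- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. Annals of Statistics, 2019.
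- P. Wang, Y. Liu, C.-Y. Ko, W. Wells, S. Berkowitz, S. Horng, P. Golland. Sample-specific debiasing for better image-text models. arXiv:2304.13181, 2023.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.
- X. Yi et al. Sampling-bias-corrected neural modeling for large corpus item recommendations. RecSys, 2019.
- J. Zhu et al. Balanced contrastive learning for long-tailed visual recognition. CVPR, 2022.

## Appendix A. Theoretical Results

### A.1 Proof for Proposition 2

A query and its item are independent given their class. The kept items from the different classes therefore form independent Poisson processes with intensities $\alpha_c\mathcal D_c$, where
$$\alpha_c=\frac{\rho(c)}{\kappa}\,\mathbb E_{x\sim\mathcal Q_c}\frac1{\eta(x)}\in[1/\kappa,1].$$

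Given $(c,x,y)$, put $U=\mathcal D_c(G_{s,x,y})$ and $\widetilde Z=\sum_{c'\ne c}\alpha_{c'}\mathcal D_{c'}(G_{s,x,y})$. The number of kept items above $y$ is Poisson with mean $\alpha_cU+\widetilde Z$. Hence
$$\mathcal L_{\rm thin}(s)=\mathbb E\big[1-e^{-\alpha_cU}\big]+\mathbb E\big[e^{-\alpha_cU}(1-e^{-\widetilde Z})\big].$$
Given $(c,x)$, the rank $U$ is uniform on $[0,1]$ for every $s$. The first term is thus a constant $b$.

We have $Z/\kappa\le\widetilde Z\le Z$. By (1), the second term is at most $\mathrm{Err}(s)$. By concavity, it is at least
$$e^{-1}\,\mathbb E[1-e^{-Z/\kappa}]\ge e^{-1}(1-e^{-1/\kappa})\,\mathbb E\min\{1,Z\}\ge\frac{\mathrm{Err}(s)}{e(\kappa+1)}.$$
The last step uses $1-e^{-t}\ge t/(1+t)$.

By Hoeffding's inequality, with probability at least $1-\delta$, all empirical losses are within $\sqrt{\log(2|\mathcal F|/\delta)/(2T)}$ of their means. Comparing $\hat s$ with an optimal candidate finishes the proof. ∎

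### A.2 Proof for Proposition 3

Write the examples as $(x_i,y_i,y_i',\eta_i)$, where $y_i'$ is the second positive if there is one. Further positives are ignored.

A *labeling* $\ell$ assigns a label to every index, with each label used at least $rn/2$ times. There are thus at most $2/r$ labels. A labeling defines an empirical model. Its class probabilities $\hat\rho(j)$ are the label frequencies, and $\hat{\mathcal Q}_j,\hat{\mathcal D}_j$ are the empirical distributions of the $x_i$ and the $y_i$ with label $j$. Let $\mathrm{Err}_\ell$ denote error in this model. The marks are almost surely distinct, so (1) holds for $\mathrm{Err}_\ell$.

We build tests from the sample.

- Let $\mathcal H$ contain each classifier that takes some $s\in\mathcal F$ and a list of at most $2/r$ items $y_i$, and returns the position of the item that $s(x,\cdot)$ ranks first.
- Let $\mathcal V$ contain the sets $\{x:h(x)=j,\ h'(x)=k\}$ for $h,h'\in\mathcal H$. These include $\mathcal X$ and every set $\{h=j\}$.
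- Let $\mathcal G$ contain $\mathcal Y$ and every intersection of at most two sets of the form $G_{s,x_i,y_j}$ with $s\in\mathcal F$.

Put $\tau=\zeta^2r^3$. A labeling is *admissible* if
$$\eta_i/2\le\hat\rho(\ell(i))\le2\kappa\eta_i\quad\text{for all }i\tag{4}$$
and if, for all $V\in\mathcal V$ and $G,G'\in\mathcal G$,
$$\Big|\frac1n\sum_i\mathbf 1\{x_i\in V,\,y_i\in G,\,y_i'\in G'\}-\sum_j\hat\rho(j)\hat{\mathcal Q}_j(V)\hat{\mathcal D}_j(G)\hat{\mathcal D}_j(G')\Big|\le\tau.\tag{5}$$
When $M=1$, we require (5) only for $G'=\mathcal Y$.

The learner minimizes $\mathrm{Err}_\ell(s)$ over admissible $\ell$ and $s\in\mathcal F$, and returns the minimizing $s$. If no labeling is admissible, it returns any candidate.

**Lemma A.1.** *With probability at least $1-\zeta$, the true classes form an admissible labeling $\ell$, and $|\mathrm{Err}_\ell(s)-\mathrm{Err}(s)|\le\zeta$ for every $s\in\mathcal F$.*

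*Proof.* We allow failure probability $\zeta/3$ in each of three steps.

First, Hoeffding's inequality gives $|\hat\rho(c)-\rho(c)|\le\zeta r/4$ for all $c$. Each class then has at least $rn/2$ examples, and (4) holds. Condition on the true classes.

Second, a test $(V,G,G')$ is specified by at most six candidates, $O(1/r)$ sample indices, and two labels. The logarithm of the number of specifications is $O(r^{-1}\log n+\log|\mathcal F|)$. Fix one specification and condition on the examples it names. The other examples remain independent.

Within each class, consider the frequencies of the four events
$$x_i\in V,\qquad y_i\in G,\qquad y_i\in G',\qquad(x_i,y_i,y_i')\in V\times G\times G'.$$
By Hoeffding's inequality and a union bound, all these frequencies differ from their population probabilities by at most
$$O\bigg(\frac1{r^2n}+\sqrt{\frac{r^{-1}\log n+\log(|\mathcal F|/\zeta)}{rn}}\bigg).$$
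This is at most $\tau/4$ when $C_0$ is large. The fourth population probability is the product of the first three, so (5) follows.

Third, given the classes, all queries and items are independent. The conditional mean of $\mathrm{Err}_\ell(s)$ is therefore $\sum_c\hat\rho(c)\mathrm{Err}(s\mid c)$, which is within $\zeta/4$ of $\mathrm{Err}(s)$. Changing one example changes $\mathrm{Err}_\ell(s)$ by at most the probability that it is used as the query or in the gallery. That probability is at most $3/(rn)$. McDiarmid's inequality and a union bound over $\mathcal F$ finish the proof. ∎

The next lemma is deterministic. It says that if one admissible labeling has a good candidate, then a candidate that is good under any other admissible labeling is also fairly good under the first.

**Lemma A.2.** *Let $\ell,\ell'$ be admissible, let $s^*,s\in\mathcal F$, and let $\varepsilon\ge\zeta$. Suppose that $\mathrm{Err}_\ell(s^*)\le\varepsilon$ and $\mathrm{Err}_{\ell'}(s)\le\varepsilon$. Then $\mathrm{Err}_\ell(s)\le184\kappa\varepsilon$. If $M\ge2$, then also*
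$$\mathrm{Err}_\ell(s)\le162\varepsilon+3360\,\varepsilon^2/r.$$

*Proof.* We may assume $\varepsilon\le1$. In this proof, $\rho,\mathcal D,\nu$ refer to the empirical model of $\ell$, and primes refer to that of $\ell'$. Draw an index $i$ uniformly, and set $x=x_i$, $c=\ell(i)$, and $d=\ell'(i)$. Applying (5) to both labelings gives
$$\Big|\mathbb E\Big[\mathbf 1_V(x)\big(\mathcal D_c(G)\mathcal D_c(G')-\mathcal D'_d(G)\mathcal D'_d(G')\big)\Big]\Big|\le2\tau.\tag{6}$$
Steps 1 to 3 use (6) only with $G'=\mathcal Y$.

For a signed measure $\mu$, let $\|\mu\|=\max_{G\in\mathcal G}|\mu(G)|$. Define four functions of $i$:
$$\begin{aligned}
t&=\|\mathcal D_c-\mathcal D'_d\|,& z&=\mathbb E_{y\sim\mathcal D_c}\min\{1,\nu_{-c}(G_{s,x,y})\},\\
z^*&=\mathbb E_{y\sim\mathcal D_c}\min\{1,\nu_{-c}(G_{s^*,x,y})\},\quad& z'&=\mathbb E_{y\sim\mathcal D'_d}\min\{1,\nu'_{-d}(G_{s,x,y})\}.
\end{aligned}$$
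By (1), $\mathbb Ez^*\le2\varepsilon$, $\mathbb Ez'\le2\varepsilon$, and $\mathrm{Err}_\ell(s)\le\mathbb Ez$.

We will use the following implication, for fixed $i$, $A\ge0$, and $B\ge1$:
$$\nu_{-c}(G)\le A+B\nu'_{-d}(G)\ \text{ for all }G\in\mathcal G\quad\Longrightarrow\quad z\le A+B(z'+t).\tag{7}$$
Indeed, $y\mapsto\min\{1,\nu'_{-d}(G_{s,x,y})\}$ takes values in $[0,1]$ and decreases as the rank of $y$ rises. On the sample items, each nontrivial superlevel set is the complement of a member of $\mathcal G$. Its means under $\mathcal D_c$ and $\mathcal D'_d$ therefore differ by at most $t$, which gives (7).

*Step 1: the item distributions are close.* Fixing a best gallery in each model gives $h,h'\in\mathcal H$ with
$$\mathbb P(h(x)\ne c)\le\varepsilon,\qquad\mathbb P(h'(x)\ne d)\le\varepsilon.$$
We abbreviate $h(x)$ and $h'(x)$ to $h$ and $h'$. On a cell $V=\{h=j,h'=k\}$, (6) gives
$$\mathbb P(V)\,\|\mathcal D_j-\mathcal D'_k\|\le2\tau+\mathbb P(V,\,h\ne c)+\mathbb P(V,\,h'\ne d).$$
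There are at most $4/r^2$ cells. Hence $\mathbb E\|\mathcal D_h-\mathcal D'_{h'}\|\le8\tau/r^2+2\varepsilon\le6\varepsilon$, and so $\mathbb Et\le8\varepsilon$.

*Step 2: the second label nearly determines the first.* Draw another index uniformly among those with $\ell'$-label $d$, and let $\tilde c$ be its $\ell$-label. The pairs $(\tilde c,d)$ and $(c,d)$ have the same law. Thus $\mathbb E\|\mathcal D_{\tilde c}-\mathcal D_c\|\le16\varepsilon$.

If $\tilde c\ne c$, then
$$z^*\ge\mathbb E_{y\sim\mathcal D_c}\mathcal D_{\tilde c}(G_{s^*,x,y})\ge\tfrac12-\|\mathcal D_{\tilde c}-\mathcal D_c\|.$$
Here we used that one of two i.i.d. items ranks at least as high as the other with probability at least $1/2$. Taking expectations gives
$$\mathbb P(\tilde c\ne c)\le36\varepsilon.\tag{8}$$
Let $\sigma(k)$ be the most likely value of $c$ given $d=k$. Every probability vector satisfies $\sum_jp_j^2\le\max_jp_j$, so (8) also gives $\mathbb P(c\ne\sigma(d))\le36\varepsilon$.

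*Step 3: the bound in terms of $\kappa$.* By (4), $\rho'(\ell'(j))\le4\kappa\rho(\ell(j))$ for every index $j$. Splitting the sum below according to whether $\ell'(j)=d$, we get
$$\nu_{-c}(G)=\sum_{j:\ell(j)\ne c}\frac{\mathbf 1\{y_j\in G\}}{n\rho(\ell(j))}\le4\kappa\big(\nu'_{-d}(G)+\mathbb P(\tilde c\ne c\mid i)\big).$$
By (7) and (8), $\mathbb Ez\le4\kappa(36+2+8)\varepsilon=184\kappa\varepsilon$.

*Step 4: second moments control the gallery.* From now on, $M\ge2$. Put $B=1+80\varepsilon/r$. We claim that every function $\varphi=\mathbf 1_G-\lambda\mathbf 1_S$, with $G,S\in\mathcal G$ and $0\le\lambda\le4$, satisfies
$$\nu(\varphi)\le B\sum_k|\mathcal D'_k(\varphi)|+48\varepsilon.\tag{9}$$

Fix $\varphi$. Write $b_j=\mathcal D_j(\varphi)$, $\beta_k=\mathcal D'_k(\varphi)$, and $\beta=\max_k|\beta_k|\le4$. By bilinearity, (6) gives
$$|\mathbb E[\mathbf 1_V(b_c-\beta_d)]|\le10\tau,\qquad|\mathbb E[b_c^2-\beta_d^2]|\le50\tau.$$
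Consequently,
$$\begin{aligned}
\mathbb E(b_c-\beta_{h'})^2-\mathbb E(\beta_d-\beta_{h'})^2&=\mathbb E[b_c^2-\beta_d^2]-2\sum_k\beta_k\,\mathbb E\big[\mathbf 1\{h'=k\}(b_c-\beta_d)\big]\\
&\le50\tau+160\tau/r\le(14\zeta r)^2.
\end{aligned}$$
Also $\mathbb E(\beta_d-\beta_{h'})^2\le4\beta^2\varepsilon$. The triangle inequality in $L^2$ now yields
$$\sqrt{\mathbb E(b_c-\beta_d)^2}\le4\beta\sqrt\varepsilon+14\zeta r.\tag{10}$$

Next, decompose
$$\nu(\varphi)=\mathbb E\frac{b_c}{\rho(c)}=\mathbb E\frac{\beta_d}{\rho(c)}+\mathbb E\frac{b_c-\beta_d}{\rho(h)}+\mathbb E\Big[(b_c-\beta_d)\Big(\frac1{\rho(c)}-\frac1{\rho(h)}\Big)\Big].$$
We bound the three terms in turn.

- In the first term, the event $c=\sigma(d)$ contributes at most $\sum_k|\beta_k|$. Its complement contributes at most $72\beta\varepsilon/r$.
- Summing over the values of $h$, the second term is at most $(2/r)^2\cdot10\tau\le20\varepsilon$.
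- In the third term, the difference of reciprocals is at most $2/r$ in absolute value and vanishes when $h=c$. By Cauchy–Schwarz and (10), this term is at most $8\beta\varepsilon/r+28\varepsilon$.

Since $\beta\le\sum_k|\beta_k|$, these bounds prove (9).

*Step 5: removing the query's own class.* Fix $i$, and first suppose that $t,z^*,z'<1/4$.

Let $y^*$ be the atom of $\mathcal D_c$ ranked highest by $s^*(x,\cdot)$ among those with $\mathcal D_c(G_{s^*,x,y^*})\ge3/4$. Put $S^*=G_{s^*,x,y^*}$. The atoms $y$ ranked at or below $y^*$ have mass at least $1/4$, and each has $G_{s^*,x,y}\supseteq S^*$. Thus $\min\{1,\nu_{-c}(S^*)\}\le4z^*<1$, which gives $\nu_{-c}(S^*)\le4z^*$.

The same construction for $s$ and $\mathcal D'_d$ gives a set $S'$ with $\mathcal D'_d(S')\ge3/4$ and $\nu'_{-d}(S')\le4z'$. Let $S=S^*\cap S'\in\mathcal G$. Since $\mathcal D'_d(S^*)\ge3/4-t\ge1/2$, we have $\mathcal D'_d(S)\ge1/4$.

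Given $G\in\mathcal G$, take $\lambda=\mathcal D'_d(G)/\mathcal D'_d(S)\le4$ and $\varphi=\mathbf 1_G-\lambda\mathbf 1_S$. Then $\mathcal D'_d(\varphi)=0$, so
$$|\mathcal D_c(\varphi)|\le5t,\qquad\sum_k|\mathcal D'_k(\varphi)|\le\nu'_{-d}(G)+16z'.$$
Inequality (9) holds for every such $\varphi$, and it gives
$$\begin{aligned}
\nu_{-c}(G)&=\nu(\varphi)-\mathcal D_c(\varphi)+\lambda\nu_{-c}(S)\\
&\le B\nu'_{-d}(G)+16Bz'+48\varepsilon+5t+16z^*.
\end{aligned}$$
By (7),
$$z\le17Bz'+(B+5)t+16z^*+48\varepsilon.$$
This also holds if one of $t,z^*,z'$ is at least $1/4$, because the right side is then at least one. Taking expectations gives
$$\mathbb Ez\le42B\varepsilon+120\varepsilon=162\varepsilon+3360\,\varepsilon^2/r.\qquad∎$$

To prove Proposition 3, work on the event of Lemma A.1. Let $\ell$ be the true labeling and $s^*$ an optimal candidate. Then $\mathrm{Err}_\ell(s^*)\le\varepsilon$, so the learner's pair $(\ell',\hat s)$ satisfies $\mathrm{Err}_{\ell'}(\hat s)\le\varepsilon$. Apply Lemma A.2 and use $\mathrm{Err}(\hat s)\le\mathrm{Err}_\ell(\hat s)+\zeta$. ∎

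### A.3 Disjoint Class Supports

We use a standard collision argument. Take a model on finitely many types with rational probabilities, and replace each type by $L$ copies. Candidates and estimates depend only on the type. In the *noise model*, each draw receives an independent uniform copy of its type. The lower bound arguments of Section 3 apply unchanged to noise models.

**Lemma A.3.** *For every suitably divisible $L$, there is a random model with disjoint class supports that has the same law of classes and types, and the same query and item marginals, as the noise model. For any fixed number of draws, their joint law averaged over this random model is within total variation $O(1/L)$ of their law in the noise model. The constant depends on the original model and the number of draws.*

*Proof.* Divide the copies of each type uniformly at random among the classes, in proportion to the probability that each class contributes to that type. When a class emits a type, it chooses a uniform copy from its share. If $\mathcal Q_c=\mathcal D_c$, use the same division for queries and items. The supports are disjoint, and each marginal is uniform on the copies of each type.

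Condition on the classes and types of all draws. In both models, some copy repeats with probability $O(1/L)$. If none repeats, symmetry makes the copies a uniform choice of distinct copies in both models. This proves the bound. ∎

Apply the lemma to the training sample, the test query, and the gallery together. Any learner's expected error, averaged over divisions, is within $O(1/L)$ of its error in the noise model. The same holds for the loss of the selected encoder in Section 3.5. Some division attains at least this average, and $\mathrm{OPT}$ is unchanged.

Within each example, the marginals are the same for all models and all divisions, so revealing them does not help the learner. Since $n$ does not depend on the spaces, we may let $L\to\infty$. The lower bounds therefore hold with disjoint supports and known marginals.
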